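# SHARP HORIZON THRESHOLDS FOR CRITIC-GUIDED CANDIDATE SELECTION WITH A FROZEN ACTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributional Critic Guided Policy Optimization (DCGPO) explores by sampling $K$ candidate turns and executing the one with the largest predicted mean plus a dispersion bonus. We determine the worst-case cost of this mechanism for a frozen actor and a categorical critic fitted exactly over finite, Bellman-complete classes. Over $H$ turns, for fixed $K$ and classes of size at most $e^{\mathrm{poly}(H)}$, learning has three sharp thresholds of the form $e^{\kappa H}$ episodes. The best learner approaches the optimal selector at $\kappa=\log K-1+1/K$. Mean-greedy selection catches up with the unguided actor at $\kappa=K-1-\log K$, and approaches the optimal selector at $\kappa=(K-1)\sum_{j<K}1/j$. At $K=3$, these exponents are $0.43$, $0.90$ and $3$. When fitting retains a critic that matches the data, no fixed rule that reads only the turn number and the candidates' predicted return distributions improves the last exponent. This covers dispersion bonuses, quantile scores and softmax selection. Turning selection off for a vanishing fraction of the episodes attains the first exponent. All of the lower bounds hold in deterministic environments.

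## 1 INTRODUCTION

A language-model agent can often generate a turn more cheaply than it can execute one. It is therefore natural to generate several candidates and let a critic choose. DCGPO (Anonymous, 2027) does this during training. Its categorical critic predicts a return distribution for each of $K$ candidates, and the agent executes the candidate with the largest mean plus $\beta$ standard deviations.

That paper supports the selection rule with experiments. Its theory consists mainly of a fixed-policy evaluation bound, which assumes data coverage, and the observation that selection multiplies the probability of an action by at most $K$. However, selection also suppresses actions, and the critic receives little feedback on those actions. How long can a mistaken critic hide its own mistake? Could a better use of the predicted distribution shorten that time?

We answer both questions in the worst case, for a frozen actor and the exactly fitted, Bellman-complete critic of Section 2. Our contributions are as follows:

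- First, we find the two horizon exponents at which greedy selection matches the unguided actor and the optimal selector. The upper bounds need no coverage assumption. For $\beta=0$, we obtain the exact Gaussian profile of both transitions. The lower bounds hold for every $\beta\ge0$.
- Second, we show that mean-greedy selection already has the best regret exponent among fixed rules based on the candidates' predicted distributions. We also find the optimal exponent over all learners, which is about seven times smaller at DCGPO's default $K=3$.
- Third, we find the exponent at which the actor's own advantages become learnable from selection-guided data. This measures how far DCGPO's evaluation guarantee can be extended to the deployed actor without assuming coverage.

## 2 PRELIMINARIES

**Turn-Level Model.** An episode has $H$ turns, and the context $x_h$ records its history. All spaces are standard Borel. The discount is $\gamma\in(0,1]$. Rewards satisfy $r_h\in[0,1-\gamma]$ for $h<H$ and $r_H\in[0,1]$, so returns lie in $[0,1]$. We write $J(\mu)$ for the expected return of a policy $\mu$. Our upper bounds allow random rewards and transitions.

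**Selectors.** Fix an actor $\pi$ and an integer $K\ge2$. At each turn, a *selector* draws $K$ independent candidates from $\pi(\cdot\mid x_h)$ and executes one of them. Its choice may depend on the context, the candidates and independent randomness. We use one symbol for a selector, its induced policy and its trajectory law. Executing the first candidate gives $\pi$ itself. Let $J^*$ be the supremum of $J(\mu)$ over selectors.

**Categorical Critics.** Fix atoms $0=z_1<z_2<\dots<z_q=1$. The projection $\Phi$ splits each point mass between its neighboring atoms and preserves its mean. A critic assigns a distribution $p_h(x,a)$ on these atoms to each context and action.

A *local rule* maps the turn number and the $K$ predicted distributions to a distribution over candidate indices. It stays fixed across episodes, but may be tuned to the horizon and the training budget. DCGPO's rule maximizes
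$$U(p)=\operatorname{mean}(p)+\beta\operatorname{Std}(p). \tag{1}$$
Other local rules include softmax selection, per-turn $\epsilon$-greedy selection, and ranking by quantiles or sampled returns.

Given a local rule, let $\mu[p]$ be the selector induced by $p$. For a transition $(x,a,r,x')$ and a next-turn critic $p$, the target is
$$w_p=\Phi\,\mathrm{Law}(r+\gamma Z\mid r,x'),\qquad a'\sim\mu[p](\cdot\mid x'),\quad Z\sim p(x',a'). \tag{2}$$
This target averages exactly over the next candidates. At turn $H$ it is $\Phi\delta_r$. Define $(\mathcal T_hp)(x,a)=\mathbb E[w_p\mid x,a]$.

**Assumption 1 (Finite Complete Classes).** *The critic classes satisfy $|\mathcal P_h|\le M$, where $M\ge2$, and $\mathcal T_h\mathcal P_{h+1}\subseteq\mathcal P_h$ for $h=1,\dots,H$. The class $\mathcal P_{H+1}$ consists of one dummy element.*

**Fitted Selection.** The learner starts from an initial critic in these classes. After each episode, it refits the critic backward in time by minimizing cross-entropy on all collected data. It keeps the current function whenever that function is a minimizer (Algorithm 1). The initial critic is part of the instance.

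Let $\mu_t$ be the selector in episode $t$, and put $\bar J_T=T^{-1}\sum_{t\le T}\mathbb EJ(\mu_t)$. We study the deficit relative to the actor and the average regret:
$$G_b=J(\pi)-\bar J_T,\qquad G_c=J^*-\bar J_T.$$

## 3 A PRELIMINARY STUDY OF WHAT SELECTION CAN HIDE

Suppose that the actor draws a uniform number $u\in(0,1)$ at every turn. The largest and smallest of $K$ candidates have densities
$$f_{\max}(u)=Ku^{K-1},\qquad f_{\min}(u)=K(1-u)^{K-1}.$$
Consider a critic that correctly predicts a slight benefit from large numbers, but overlooks a large reward on trajectories with many small numbers. Selection follows $f_{\max}$. Every episode confirms the critic until one enters the overlooked region.

The waiting time depends on the likelihood ratio between a target policy and the policy that supplies the data. Three comparisons matter. In Table 1, $\kappa_i$ and $v_i$ are the mean and variance of $\log(g_i/f_i)(u)$ for $u\sim g_i$.

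*Table 1: The three extremal pairs.*

| $i$ | Target $g_i$ | Data $f_i$ | $\kappa_i$ | $v_i$ |
|---|---|---|---|---|
| $a$ | $f_{\min}$ | $1$ | $\log K-1+1/K$ | $(1-1/K)^2$ |
| $b$ | $1$ | $f_{\max}$ | $K-1-\log K$ | $(K-1)^2$ |
| $c$ | $f_{\min}$ | $f_{\max}$ | $(K-1)\sum_{j<K}j^{-1}$ | $(K-1)^2\big(2\zeta(2)-\sum_{j<K}j^{-2}\big)$ |

In the first two rows, the log ratio is an affine function of an exponential variable. In the third, it is $K-1$ times the log ratio of independent Gamma variables with shapes $K$ and $1$. These representations give the listed moments. We have $\kappa_a<\kappa_b$ because $K-1/K>2\log K$, and $\kappa_b<K-1\le\kappa_c$.

For $H$ turns, define
$$\Lambda_i(u)=\sum_{h=1}^H\log\frac{g_i(u_h)}{f_i(u_h)},\qquad \Psi_i(y)=\Pr_{u\sim g_i^{\otimes H}}\big[\Lambda_i(u)>\log y\big].$$
Lemma 1 shows that this example is extremal among all actors, environments and history-dependent selectors.

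## 4 MAIN RESULTS

Throughout, $K$ and the atoms are fixed, and limits are taken as $H\to\infty$. Appendices C and D contain the proofs.

### 4.1 Mean–Dispersion Selection

For fitted selection with rule (1), let $W_i(H,T,M)$ be the supremum of $G_i$ over instances satisfying Assumption 1.

**Theorem 1 (Two Sharp Transitions).** *Let $\beta\ge0$ and $i\in\{b,c\}$. If $y=T/(4H^7\log M)\ge1$, then*
$$\Psi_i(HT)-\frac2H\ \le\ W_i\ \le\ \Psi_i(y)+\Psi_a(y)+\frac{8+\beta}{H}+\frac\beta2. \tag{3}$$
*The lower bound holds for every $T\ge1$, in a deterministic environment with terminal rewards and at most two critics per turn.*

*In particular, fix $s\in\mathbb R$ and suppose that $\log\log M=o(\sqrt H)$ and*
$$\log T=\kappa_iH+s\sqrt{v_iH}+o(\sqrt H).$$
*Then, for a standard normal variable $\mathcal N$,*
$$\Pr(\mathcal N>s)\le\liminf W_i\le\limsup W_i\le\Pr(\mathcal N>s)+\beta/2.$$

At $\beta=0$, the worst-case gap therefore has an exact limit. For every $\beta$, selection can earn almost zero for any exponent below $\kappa_b$, on a task that the unguided actor solves with probability almost one. The upper bound also shows that the lasting cost of the dispersion bonus is at most $\beta/2$, independently of the horizon.

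### 4.2 Arbitrary Uses of the Return Distribution

A different statistic or a randomized choice might appear to avoid this delay. The next result shows that any local rule that avoids it has a permanent cost.

**Theorem 2 (Lower Bound for Every Local Rule).** *For every $\xi>0$, there are $\eta>0$ and $H_0$, depending only on $\xi$ and $K$, with the following property. For every $H\ge H_0$ and every local rule, fitted selection satisfies at least one of these statements:*

1. *On some instance with singleton classes, where the critic is exact from the start, $G_c\ge\eta$ for all $T$.*
2. *For each $i\in\{b,c\}$, some instance with $M=2$ has $G_i\ge1/10$ for all $T\le e^{(\kappa_i-\xi)H}$.*

*These instances are deterministic and satisfy Assumption 1.*

Thus no local rule has vanishing worst-case regret at an exponent below $\kappa_c$. By Theorem 1, ranking by the mean attains this exponent.

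### 4.3 The Best Possible Learner

**Theorem 3 (Optimal Exponent).** *Fix $\xi>0$, and impose Assumption 1 for the mean-greedy rule.*

1. *Suppose that $T\ge e^{(\kappa_a+\xi)H}$ and $\log\log M=o(H)$. Run $\lceil T/H\rceil$ episodes without selection, fit the critic once, and then select by its mean. This learner has $G_c\to0$ uniformly over instances.*
2. *Suppose that $T\le e^{(\kappa_a-\xi)H}$. Every learner that executes one of the $K$ candidates per turn has $G_c\ge1-o(1)$ on some deterministic instance with $\log M=O(H)$. This holds even if it knows the actor, the transitions and the classes.*

The learner in part 1 escapes Theorem 2 because it suspends selection for entire episodes.

### 4.4 Evaluating the Standalone Actor

DCGPO's critic evaluates the selected policy, whereas the deployed policy is $\pi$. To study the latter, take $\gamma=1$ and impose Assumption 1 for the first-candidate rule. This is fixed-policy completeness for $\pi$. Define
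$$\mathcal L=\sum_{h=1}^H\mathbb E_\pi\big[(\hat A_h-A_h^\pi)^2\big].$$

**Theorem 4 (Advantage Estimation from Selected Data).** *Fix $\xi>0$.*

1. *Suppose that $N\ge e^{(\kappa_b+\xi)H}$ episodes are collected by arbitrary selectors and $\log\log M=o(H)$. Backward categorical fitting, followed by centering the means under $\pi$, gives $\mathbb E\mathcal L\to0$ uniformly over instances.*
2. *For every $\beta\ge0$ and every estimator, there is a deterministic instance with $M=2$, whose data come from rule (1) with a frozen critic, such that $\mathbb E\mathcal L\ge1/64-o(1)$ if $N\le e^{(\kappa_b-\xi)H}$. For every $H$ and $N$, there is such an instance with $\mathbb E\mathcal L\ge s(1-s)/32$, where $s=(2N)^{-1/K}$.*

Under its coverage assumption, DCGPO's advantage bound decays as $N^{-1/4}$ up to logarithms. For $K\ge5$, no estimator can guarantee that rate for the standalone actor from hard-selection data.

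## 5 COMPARING THE THRESHOLDS

*Table 2: Exponents $\kappa$ in the episode count $e^{\kappa H}$.*

| $K$ | Best learner reaches $J^*$ | Mean-greedy reaches $J(\pi)$ | Best local rule reaches $J^*$ |
|---|---|---|---|
| 2 | 0.193 | 0.307 | 1 |
| 3 | 0.432 | 0.901 | 3 |
| 5 | 0.809 | 2.391 | 8.333 |
| 7 | 1.089 | 4.054 | 14.7 |

The first and third exponents concern the same benchmark. At $K=3$, the best local rule needs about the seventh power of the optimal number of episodes. As $K$ grows, $\kappa_c/\kappa_a\sim K$.

**Scope and Limitations.** These worst-case results do not contradict DCGPO's benchmark gains. They concern its selection mechanism with an idealized critic, and do not analyze the clipped actor update. For $\beta>0$, Theorem 1 leaves a gap of $\beta/2$. Theorem 2 uses intermediate rewards and the tie convention of Algorithm 1. It does not cover rules that change across episodes or use visit counts or critic ensembles.

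## 6 CONCLUSIONS

With a frozen actor and an exactly fitted complete critic, candidate randomness eventually corrects greedy selection. We determined the worst-case horizon exponent of this correction and showed that no fixed local use of the return distribution improves it. A vanishing fraction of unguided episodes attains the optimal exponent.

## REFERENCES

Anonymous. DCGPO: Distributional critic guided policy optimization for multi-turn LLM agents. Under review at ICLR, 2027.

H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

A. Beirami et al. Theoretical guarantees on the best-of-n alignment policy. arXiv:2401.01879, 2024.

J. Bhandari et al. On turn-level best-of-N sampling for scaling LLM agents. arXiv:2611.06868, 2026.

K. C. Border. Implementation of reduced form auctions: A geometric approach. *Econometrica*, 1991.

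S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.

C. Dann, Y. Mansour, M. Mohri, A. Sekhari, and K. Sridharan. Guarantees for epsilon-greedy reinforcement learning with function approximation. *ICML*, 2022.

J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 2022.

S. K. S. Ghasemipour, D. Schuurmans, and S. S. Gu. EMaQ: Expected-max Q-learning operator for simple yet effective offline and online RL. *ICML*, 2021.

S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.

Y. Mroueh. Information theoretic guarantees for policy alignment in large language models. arXiv:2406.05883, 2024.

I. Osband, B. Van Roy, D. Russo, and Z. Wen. Deep exploration via randomized value functions. *JMLR*, 2019.

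A. Slivkins, Y. Xu, and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. arXiv:2503.04010, 2025.

Z. Wang, H. Hong, and H. Wang. When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564, 2026.

T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

## A RELATED WORK

**Best-of-$K$ selection.** At $\beta=0$, the mean of our backup is the EMaQ operator (Ghasemipour et al., 2021). Bhandari et al. (2026) study turn-level selection in LLM agents. The constant $\kappa_a$ is the known bound on the KL divergence of best-of-$K$ sampling from its base policy (Beirami et al., 2024), and Mroueh (2024) obtains divergence bounds through order statistics. The set inequalities in Lemma 1 are familiar from auction theory (Border, 1991). Their extension across turns follows the composition argument for trade-off functions (Dong et al., 2022). Chatterjee and Diaconis (2018) identify $e^{\mathrm{KL}}$ as the sample threshold for importance sampling between fixed laws. Theorems 1–3 concern learners whose own fitted critics determine the data.

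**Greedy learning and exploration.** Greedy methods succeed in linear bandits with diverse contexts (Kannan et al., 2018; Bastani et al., 2021) and in KL-regularized bandits (Wang et al., 2026). Slivkins et al. (2025) characterize asymptotic failure through *decoy* models, and our mistaken critics are approximate decoys in that sense. The weakness of independent per-step exploration is well known (Osband et al., 2019; Dann et al., 2022). Theorem 2 gives its exact exponent under candidate selection, over all local rules.

The closest general upper bound is that of Xie et al. (2023), whose optimistic learner has regret $\tilde O(H\sqrt{C_{\rm cov}T\log|\mathcal F|})$ under completeness. The bound $C_{\rm cov}\le K^H$ yields the exponent $\log K$. Theorem 3 lowers this to the optimal $\kappa_a$. Our control of the current selector's error adapts their burn-in argument.

## B ALGORITHM

**Algorithm 1: Fitted Selection**

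**Require:** an actor $\pi$, a local rule, classes $\mathcal P_h$, and initial critics $p_h\in\mathcal P_h$.

For $t=1,\dots,T$:

1. Run one episode with $\mu_t=\mu[p]$ and store its transitions.
2. For $h=H,\dots,1$, form the targets (2) for all stored turn-$h$ transitions, using the newly fitted $p_{h+1}$. Choose $p_h\in\mathcal P_h$ to minimize $\sum\mathrm{CE}(w,p_h(x,a))$, where $\mathrm{CE}(w,p)=-\sum_jw_j\log p_j$. Keep the current $p_h$ if it is a minimizer.

## C DETAILS ON SELECTION AND CRITIC ERROR

### C.1 Comparing Two Selectors

**Lemma 1 (Extremal Comparison).** *Let $\mu'$ and $\mu$ be selectors. Take $i=c$ in general. One may take $i=a$ if $\mu=\pi$, or $i=b$ if $\mu'=\pi$. The trajectory ratio $L=d\mu'/d\mu$ exists, and $\mathbb E_\mu(L-y)_+\le\Psi_i(y)$ for all $y>0$. Consequently, every trajectory function $0\le\psi\le1$ satisfies*
$$\mathbb E_{\mu'}\psi\le y\,\mathbb E_\mu\psi+\Psi_i(y). \tag{4}$$

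*Proof.* Fix a context and an action set $A$ with $\pi(A)=s$. A selector must choose from $A$ when all candidates lie there, and cannot do so when none does. Its probability of $A$ therefore lies in $[s^K,1-(1-s)^K]$. In each of the three cases,
$$\mu'(A)\le\int_0^sg_i,\qquad \mu(A)\ge\int_0^sf_i.$$
In particular, the action ratio $\ell=d\mu'/d\mu$ exists. Let $\ell^*=(g_i/f_i)(u)$ with $u\sim f_i$. For every $y>0$,
$$\mathbb E_\mu(\ell-y)_+=\sup_A\{\mu'(A)-y\mu(A)\}\le\int_0^1(g_i-yf_i)_+=\mathbb E(\ell^*-y)_+.$$
By scaling, $\mathbb E_\mu(c\ell-y)_+\le\mathbb E(c\ell^*-y)_+$ for every $c\ge0$.

The environment kernels cancel in the trajectory ratio, so $L=\prod_h\ell_h$. Replace $\ell_H,\ell_{H-1},\dots,\ell_1$ in that order by independent copies of $\ell^*$. At each replacement, condition on the context and on the copies already introduced, and apply the last inequality. This gives
$$\mathbb E_\mu(L-y)_+\le\mathbb E\Big(\prod_h\ell_h^*-y\Big)_+\le\mathbb E\Big[\prod_h\ell^*_h\,;\ \prod_h\ell^*_h>y\Big]=\Psi_i(y).$$
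Finally, $L\psi\le y\psi+(L-y)_+$ proves (4). □

### C.2 Categorical Regression on Adaptive Data

Write $D(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. For a critic $p$, set
$$D_h(x,a)=D\big(p_h(x,a),(\mathcal T_hp_{h+1})(x,a)\big).$$
The next lemma adapts the likelihood argument of Anonymous (2027, Lemma 2) to adaptive data. The inner expectations below integrate over a fresh trajectory while holding the critic fixed.

**Lemma 2 (Regression Error).** *Under Assumption 1, fit the critic backward on episodes from adaptively chosen selectors $\mu_1,\dots,\mu_n$. For each $h$,*
$$\mathbb E\sum_{s\le n}\mathbb E_{\mu_s}D_h^2\le4\log M.$$

*Proof.* Fix $(p,p')\in\mathcal P_h\times\mathcal P_{h+1}$ and put $p^*=\mathcal T_hp'$. At the turn-$h$ transition of episode $s$, let $w=w_{p'}$ and $X_s=\mathrm{CE}(w,p^*)-\mathrm{CE}(w,p)$. Almost surely, $w$ vanishes wherever $p^*$ does. Jensen's inequality gives
$$e^{X_s/2}\le\sum_{j:p_j^*>0}w_j\sqrt{p_j/p_j^*}.$$
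Put $d_s=\mathbb E_{\mu_s}D(p,p^*)^2$. Since $\mathbb E[w\mid x,a]=p^*$, the conditional mean of $e^{X_s/2}$ given earlier episodes is at most $1-d_s/2\le e^{-d_s/2}$. Hence
$$\mathbb E\exp\Big(\tfrac12\sum_s(X_s+d_s)\Big)\le1.$$
The fitted pair has $\sum_sX_s\ge0$, because $p^*\in\mathcal P_h$. Summing over at most $M^2$ pairs shows that it satisfies $\mathbb E\exp(\frac12\sum_sd_s)\le M^2$. Jensen's inequality completes the proof. □

Call a pair $(x_h,a_h)$ *bad* if $D_h>H^{-2}$. Let $B$ be the set of trajectories containing a bad pair. Lemma 2 and Markov's inequality give
$$\mathbb E\sum_{s\le n}\mu_s(B)\le\Gamma,\qquad \Gamma:=4H^5\log M. \tag{5}$$

### C.3 From Critic Error to Return

**Lemma 3 (Return Gap).** *Let $\mu$ apply rule (1) to any critic, and let $B$ be that critic's bad set. For every selector $\mu'$,*
$$J(\mu')-J(\mu)\le\mu'(B)+\mu(B)+\frac{2+\beta}{H}+\frac\beta2.$$

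*Proof.* The mean is $1$-Lipschitz in $D$, since total variation is at most $D$. The standard deviation is also $1$-Lipschitz, because
$$\operatorname{Std}(p)=\min_{c\in[0,1]}\big\|\big((z_j-c)\sqrt{p_j}\big)_j\big\|_2.$$
Thus $U$ is $(1+\beta)$-Lipschitz. Projection does not decrease $U$, and $U$ is concave under mixtures. Moreover, $U(r+\gamma Z)=r+\gamma U(Z)$ for constant $r$.

Put $U_h=U(p_h)$ and $U_{H+1}=0$. At a pair that is not bad, these facts give
$$U_h\ge\mathbb E_\mu[r_h+\gamma U_{h+1}\mid x_h,a_h]-\frac{1+\beta}{H^2}\ge\mathbb E_{\mu'}[r_h+\gamma U_{h+1}\mid x_h,a_h]-\frac{1+\beta}{H^2}.$$
The second inequality holds because $\mu$ takes the largest score among the candidates. At a bad pair, $Q_h^{\mu'}-U_h\le1$.

By backward induction, $Q_h^{\mu'}-U_h$ is at most $(H-h+1)(1+\beta)/H^2$ plus the conditional probability under $\mu'$ of a bad pair at turn $h$ or later. Therefore
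$$J(\mu')\le\mathbb E_{\mu'}U_1+\mu'(B)+\frac{1+\beta}{H}\le\mathbb E_\mu U_1+\mu'(B)+\frac{1+\beta}{H}.$$

Now let $m_h=\operatorname{mean}(p_h)$. At a pair that is not bad, $m_h$ satisfies the Bellman equation for $\mu$ up to $H^{-2}$. At a bad pair, $m_h-Q_h^\mu\le1$. The same induction gives
$$\mathbb E_\mu m_1\le J(\mu)+\mu(B)+1/H.$$
Combine the two bounds using $U_1\le m_1+\beta/2$. □

## D PROOFS OF THE THRESHOLDS

### D.1 Notation for the Hard Instances

Every hard instance has one initial context and a uniform actor on $(0,1)$. The context is the list of executed actions. Given a terminal reward function $r^j$, define its critic by
$$p_H^j=\Phi\delta_{r^j},\qquad p_h^j=\mathcal T_hp_{h+1}^j\quad(h<H). \tag{6}$$
For $h<H$, the operator $\mathcal T_h$ does not depend on the terminal reward. The classes $\mathcal P_h=\{p_h^j\}_j$ therefore satisfy Assumption 1 whichever $r^j$ is true.

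**Lemma 4 (Persistence).** *Suppose that the true terminal reward $r^1$ agrees with $r^0$ outside a trajectory set $S$. If Algorithm 1 starts from $p^0$, it keeps $p^0$ until an episode enters $S$.*

*Proof.* Before such an episode, $p_H^0$ equals every stored terminal target. It therefore minimizes cross-entropy and is kept. If $p_{h+1}^0$ is kept, determinism and (6) show that $p_h^0$ equals every stored turn-$h$ target. Backward induction finishes the proof. □

### D.2 Proof of Theorem 1

**Upper bound.** Let $B_t$ be the bad set of the critic used in episode $t$. We bound the averages of $\mu'(B_t)$ and $\mu_t(B_t)$. Note that $y\Gamma=T/H^2$, $T\ge H$, and $y/T\le1/H$.

Take $\mu'=\pi$ if $i=b$, and any selector $\mu'$ if $i=c$. Apply (4) with each of $\mu_1,\dots,\mu_{t-1}$, average, and use (5). For $t\ge2$,
$$\mathbb E\mu'(B_t)\le\Psi_i(y)+\min\Big\{1,\frac{y\Gamma}{t-1}\Big\}\le\Psi_i(y)+\sqrt{\frac{y\Gamma}{t-1}}.$$
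It follows that
$$\frac1T\sum_t\mathbb E\mu'(B_t)\le\Psi_i(y)+\frac1T+2\sqrt{\frac{y\Gamma}T}\le\Psi_i(y)+\frac3H. \tag{7}$$

For the second average, define trajectory functions
$$L_t=\min\{d\mu_t/d\pi,\,y\},\qquad N_t=\sum_{s<t}L_s,$$
and let $A=T/H$. Case $a$ of Lemma 1 gives $\mu_t(B_t)\le\Psi_a(y)+\mathbb E_\pi[L_t\mathbf 1_{B_t}]$. Splitting according to whether $N_t<A$ yields
$$\mu_t(B_t)\le\Psi_a(y)+\mathbb E_\pi[L_t\mathbf 1\{N_t<A\}]+\frac yA\,\mathbb E_\pi[N_t\mathbf 1_{B_t}].$$
On every trajectory, $\sum_tL_t\mathbf 1\{N_t<A\}\le A+y$. Also, $\mathbb E_\pi[N_t\mathbf 1_{B_t}]\le\sum_{s<t}\mu_s(B_t)$. By (5),
$$\frac1T\sum_t\mathbb E\mu_t(B_t)\le\Psi_a(y)+\frac{A+y}T+\frac{y\Gamma}A\le\Psi_a(y)+\frac3H. \tag{8}$$
Substituting (7) and (8) into Lemma 3 proves the upper bound.

**Lower bound.** Set $\gamma=1$, choose $0<\lambda\le\min\{z_2/2,1/H\}$, and define
$$r^0(u)=\frac\lambda H\sum_hu_h,\qquad S=\{\Lambda_i>\log(HT)\}.$$
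The true reward $r^1$ equals one on $S$ and equals $r^0$ elsewhere. Use the classes (6) and start from $p^0$.

Each prediction of $p^0$ is supported on $\{0,z_2\}$, with some mass $\alpha\le1/2$ on $z_2$. Its score is $z_2(\alpha+\beta\sqrt{\alpha(1-\alpha)})$, which is strictly increasing on this range. Backward induction shows that the largest candidate is always selected and that
$$\operatorname{mean}(p_h^0)=\frac\lambda H\Big(\sum_{j\le h}u_j+\frac{(H-h)K}{K+1}\Big).$$
Under $p^0$, the actions are therefore independent with density $f_{\max}=f_i$. Since $\mathbb Ee^{\Lambda_i}=1$ under this law, an episode enters $S$ with probability at most $1/(HT)$.

By Lemma 4, the whole run avoids $S$ with probability at least $1-1/H$. Hence $\bar J_T\le\lambda+1/H\le2/H$. For $i=b$, the actor earns at least $\Psi_b(HT)$. For $i=c$, selecting the smallest candidate earns at least $\Psi_c(HT)$. This proves (3).

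**Limit.** Both $\log y$ and $\log(HT)$ equal $\log T+o(\sqrt H)$. By the central limit theorem, $\Psi_i(y)$ and $\Psi_i(HT)$ tend to $\Pr(\mathcal N>s)$. Since $\kappa_a<\kappa_i$, we also have $\Psi_a(y)\to0$. □

**Other tie conventions.** Arbitrarily rare reward noise makes this lower bound independent of how fitting breaks ties. Independently replace the true reward by one with probability $\delta$, define $p^1$ from the resulting reward law, and take $\lambda<\delta$. Every prediction of $p^1$ now has a larger mean than every prediction of $p^0$. Thus $p^0$ is the unique minimizer until a reward of one is observed. The lower bound decreases by at most $T\delta$.

### D.3 Proof of Theorem 2

We first choose a test function for each $i\in\{b,c\}$. Clip $\log(g_i/f_{\max})$ to $[-n,n]$, and subtract a constant so that the resulting function $\varphi_i$ satisfies $\int f_{\max}e^{\varphi_i}=1$. By dominated convergence, this constant tends to zero and $\int g_i\varphi_i\to\kappa_i$ as $n\to\infty$. Fix $n$ so that
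$$\int g_i\varphi_i>\kappa_i-\xi/3$$
for both values of $i$. Both functions $e^{\varphi_i}$ are Lipschitz. Let $C>0$ bound their Lipschitz constants, and put $\eta=\xi/(12eC)$.

Take $\gamma=1-1/H$, intermediate rewards $r_h=u_h/(4H)$ for $h<H$, and terminal reward $r^0=0$. A local rule sees only the turn number and the predictions. Backward induction in (6) therefore shows that $p_h^0(x,u)$ does not depend on $x$. Under $p^0$, the executed actions are independent.

Let $F_h$ be the distribution function of $u_h$. Since $F_h(v)\ge v^K$,
$$\Delta_h:=\frac K{K+1}-\mathbb Eu_h=\int_0^1\big(F_h(v)-v^K\big)\,dv\ge0.$$
Put $\Delta=H^{-1}\sum_{h<H}\Delta_h$. We use $\gamma^{H-1}\ge1/e$ in both cases below.

**Case 1: $\Delta>\xi/(3C)$.** Let $r^0$ be true and take $\mathcal P_h=\{p_h^0\}$. Relative to selecting the largest candidate, every episode loses
$$\sum_{h<H}\gamma^{h-1}\frac{\Delta_h}{4H}\ge\frac\Delta{4e}\ge\eta.$$
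This is statement 1.

**Case 2: $\Delta\le\xi/(3C)$.** Fix $i\in\{b,c\}$. Let the true terminal reward be $r^1=\mathbf 1_S$, where
$$S=\Big\{\sum_{h<H}\varphi_i(u_h)>(\kappa_i-\xi/3)H\Big\}.$$
Use the classes (6) and start from $p^0$. Under $p^0$, integration by parts gives
$$\mathbb Ee^{\varphi_i(u_h)}=1-\int_0^1(e^{\varphi_i})'(v)\big(F_h(v)-v^K\big)\,dv\le1+C\Delta_h.$$
By independence and Markov's inequality, an episode enters $S$ with probability at most
$$\exp\big(CH\Delta-(\kappa_i-\xi/3)H\big)\le e^{-(\kappa_i-2\xi/3)H}.$$
The intermediate rewards total at most $1/4$. For $T\le e^{(\kappa_i-\xi)H}$, Lemma 4 now gives
$$\bar J_T\le1/4+e^{-\xi H/3}.$$

The selector with action density $g_i$ enters $S$ with probability $1-o(1)$, by the law of large numbers. It earns at least $(1-o(1))/e$. Since $1/e-1/4>1/10$, statement 2 holds for all sufficiently large $H$. The required size of $H$ does not depend on the rule. □

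### D.4 Proof of Theorem 3

**Upper bound.** Let $n=\lceil T/H\rceil$ and $y=T/(\Gamma H^2)$. By (5), the fitted critic satisfies $\mathbb E\pi(B)\le\Gamma/n$. Conditional on the data, case $a$ of Lemma 1 bounds the probability of $B$ under every selector by $y\pi(B)+\Psi_a(y)$. Lemma 3 with $\beta=0$ gives
$$G_c\le\frac nT+\frac{2y\Gamma}n+2\Psi_a(y)+\frac2H\le\frac5H+\frac1T+2\Psi_a(y).$$
This tends to zero, because $\log y\ge(\kappa_a+\xi-o(1))H$.

**Lower bound.** Partition $[0,1)$ into $m$ equal cells. Let $\bar f$ equal the average of $f_{\min}$ on each cell, and put $\varphi=\log\bar f$. As $m\to\infty$,
$$\int f_{\min}\varphi=\int\bar f\log\bar f\longrightarrow\kappa_a.$$
Fix $m$ so that this integral exceeds $\kappa_a-\xi/2$.

Set $\gamma=1$, and write $\oplus$ for addition modulo one. For $\theta\in\{0,1/m,\dots,(m-1)/m\}^H$, define
$$r^\theta(u)=\mathbf 1\Big\{\sum_h\varphi(u_h\oplus\theta_h)>(\kappa_a-\xi/2)H\Big\}.$$
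The classes (6) have size at most $m^H$. Use the same classes and initial critic for every $\theta$. Selecting the candidate that minimizes $u\oplus\theta_h$ earns $1-o(1)$.

Draw $\theta$ uniformly. For each fixed trajectory $u$,
$$\mathbb E_\theta\exp\Big(\sum_h\varphi(u_h\oplus\theta_h)\Big)=1,$$
so $\Pr_\theta[r^\theta(u)=1]\le e^{-(\kappa_a-\xi/2)H}$.

Run the learner with every reward replaced by zero. Its trajectories are then independent of $\theta$. With probability at least $1-e^{-\xi H/2}$, none of them is rewarded by $r^\theta$. On that event, the actual run with the same randomness is identical. The average of $\bar J_T$ over $\theta$ is therefore $o(1)$, and some $\theta$ has $G_c\ge1-o(1)$. □

### D.5 Proof of Theorem 4

**Upper bound.** Let $\hat Q_h=\operatorname{mean}(p_h)$ and $\hat A_h=\hat Q_h-\mathbb E_{a\sim\pi}\hat Q_h$. Unrolling the Bellman equation gives
$$|\hat Q_h-Q_h^\pi|\le\mathbb E_\pi\Big[\sum_{j\ge h}D_j\Bigm|x_h,a_h\Big].$$
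Centering does not increase mean squared error, so $\mathcal L\le H^2\sum_j\mathbb E_\pi D_j^2$. Apply case $b$ of (4) to $D_j^2/2\le1$, average over the data-collecting selectors, and use Lemma 2. This gives
$$\mathbb E\mathcal L\le H^3\Big(\frac{4y\log M}N+2\Psi_b(y)\Big).$$
Take $y=e^{(\kappa_b+\xi/2)H}$. Under $\pi$, the summands of $\Lambda_b$ are independent affine functions of exponential variables. Chernoff's bound makes $\Psi_b(y)$ exponentially small in $H$. The first term is also exponentially small, which proves part 1.

**Lower bound.** Let $r^0=(z_2/2H)\sum_hu_h$ and $r^1=r^0+\frac12\mathbf 1_S$, with $S$ chosen below. Construct the classes (6) using the first-candidate rule. Collect data by applying rule (1) to the frozen critic $p^0$. As in Appendix D.2, this selector $\mu$ always takes the largest candidate.

The difference between the two turn-$h$ advantages is the $h$th increment of the Doob martingale of $\frac12\mathbf 1_S$ under $\pi$. By orthogonality of these increments,
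$$\sum_h\mathbb E_\pi(A_h^1-A_h^0)^2=\frac{\pi(S)(1-\pi(S))}4.$$
The two datasets can be coupled to agree with probability at least $1-N\mu(S)$. When they agree, the estimator's two losses sum to at least half of the displayed quantity. One of the two instances therefore has
$$\mathbb E\mathcal L\ge\big(1-N\mu(S)\big)\frac{\pi(S)(1-\pi(S))}{16}. \tag{9}$$

For the first claim, let $S$ be the event that $\Lambda_b$ exceeds its median under $\pi$. This median is $\kappa_bH+o(H)$. Thus $\pi(S)=1/2$ and $\mu(S)\le e^{-\kappa_bH+o(H)}$, so (9) gives $1/64-o(1)$.

For the second claim, take $S=\{u_1\le s\}$ with $s=(2N)^{-1/K}$. Then $\pi(S)=s$ and $\mu(S)=1/(2N)$, so (9) gives $s(1-s)/32$. □
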